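# Testing proportional hazards with many covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Score tests of proportional hazards are studied for right censored samples of size $n$ when the number $m$ of covariates grows. The covariates are sub-Gaussian, the coefficient vector has bounded norm, the information matrices are well conditioned, and a positive fraction of units is at risk when follow-up ends. Neither sparsity nor normality is assumed. The range considered is $m\le n\exp(-c\log^{3/4}n)$, or $m\le n/\log^c n$ if relative risks are bounded. In this range the usual test for a specified covariate keeps its asymptotic level in all such models if and only if $m=o(\sqrt n)$. For larger $m$, pure noise covariates make a constant treatment effect appear to grow. For a group of $k\le m^{1-a}$ covariates, $a>0$, the condition is $m^4=o(n^2k)$. Corrected tests, computed from ordinary Cox fits to subsamples, keep their level and the classical local power in the whole range, for groups of any size. An example shows that no test can do this when $m/n\to\infty$.

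## 1 Introduction

Proportionality of hazards in the Cox model [4] is usually checked by score tests, first for all covariates together and then for each one. Such tests are given by Grambsch and Therneau [9] and by Bagdonavičius and Levulienė [1]. Other covariate-specific tests are given in [14, 15]. Their theory keeps the number $m$ of covariates fixed. But it is in large models that one most needs to know which covariate is responsible for a lack of fit.

Inference on Cox coefficients with growing $m$ is available under sparsity [8], for $m$ of smaller order than $\sqrt n$ [21], and for Gaussian covariates [3, 22]. Dimension thresholds for other classical tests are found in [11, 17, 20]. For smooth Z-estimators, Lin et al. [16] show that the jackknife extends asymptotic normality from about $n^{1/2}$ to about $n^{2/3}$ parameters. Nearly linear dimension has been reached for smooth functionals of means and covariance operators [2, 13]. These results do not cover the partial likelihood.

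We determine how many covariates the usual tests tolerate, and construct tests that tolerate almost $n$. Under Assumptions A below the results are as follows.

1. The statistic for a specified covariate has an explicit shift, of order at most $m/\sqrt n$ (Theorem 1). This order is attained by a two-sample model with a nonzero effect and added noise covariates (Example 1). There the true hypothesis is rejected with probability tending to one when $m/\sqrt n\to\infty$.
2. For a group of $k$ covariates the boundary is $m^4\asymp n^2k$, provided that $k$ is slightly smaller in order than $m$ (Theorem 5). For the global test, $k=m$, we prove validity almost up to $m=n^{2/3}$, but no converse.
3. Corrected tests have the nominal level and the fixed-dimension power function for $m$ up to $n^{1-o(1)}$ (Theorems 2, 3 and 6). This includes a global test. Confidence intervals for the coefficients are a by-product.
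4. For a linear time trend, no valid test retains this power over the class when $m/n\to\infty$ (Theorem 4).

The correction is the split-sample jackknife of Quenouille [18] in its higher-order form [6, 19], used in high dimensions by Koltchinskii [13]. We also use the leave-one-out method [7, 20]. The main new step is to continue the Cox estimator analytically along the line joining the true and the empirical distribution, to complex distances of almost $\sqrt{n/m}$. This controls all orders of its expansion at once.

## 2 Modeling non-proportional hazards

The hazard rate of a failure time $T$ under a covariate vector $z\in\mathbb R^m$ is denoted by $\lambda(t|z)$. The hypothesis is
$$H_0:\quad \lambda(t|z)=\lambda(t)e^{\beta^Tz},$$
with $\beta$ and $\lambda$ unknown. The alternatives are
$$\lambda(t|z)=\lambda(t)\exp\{\beta^Tz+\chi(t,\gamma^Tz)\},\qquad |\chi(t,y)|\le K|y|,\quad |\chi(t,y)-\phi(t)y|\le Ky^2. \tag{1}$$
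Here $\phi$ is a weight function, and the support of $\gamma$ is the set of non-proportional covariates.

The choice $\chi(t,y)=\phi(t)y$ gives the time-varying coefficients of [9]. Up to the sign of $\gamma$, the model of [1] corresponds to
$$\chi(t,y)=-\log\{e^{-a\Lambda(t)}+a(1-e^{-a\Lambda(t)})\},\qquad a=e^{-y},$$
where $\Lambda$ is the cumulative baseline hazard. The expression in braces lies between $1$ and $a$. So for bounded $\Lambda$ this model satisfies (1) with $\phi=1-e^{-\Lambda}$.

Under both $H_0$ and (1), the censoring time is at most $\tau$ and is independent of $T$ given the covariates. Its law may depend on all of them.

## 3 Test statistic

The data are $O_i=(X_i,\delta_i,Z_i)$, $i\le n$, where $X_i$ is the observed time and $\delta_i$ is the failure indicator. For a measure $\mu$ on the sample space and a vector $b$, set
$$S^{(r)}(t)=\int\mathbf 1_{\{x\ge t\}}z^{\otimes r}e^{b^Tz}d\mu,\qquad H^{(r)}(t)=\int\mathbf 1_{\{x\le t\}}\delta z^{\otimes r}d\mu,$$
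$$E=\frac{S^{(1)}}{S^{(0)}},\qquad V=\frac{S^{(2)}}{S^{(0)}}-EE^T,\qquad \Lambda(t)=\int_{[0,t]}\frac{dH^{(0)}}{S^{(0)}}.$$
The weight is either $\phi=1-e^{-\Lambda}$, or a fixed function whose supremum norm and variation are at most $K$. Set
$$L_r(b,\mu)=\int\phi^r\,(dH^{(1)}-E\,dH^{(0)}),\qquad I_r(b,\mu)=\int\phi^rV\,dH^{(0)},\qquad D=I_2-I_1I_0^{-1}I_1.$$
Note that $\partial_bL_0=-I_0$.

Let $\mathbb P_n$ be the empirical law. The Cox estimator solves $L_0(\hat\beta,\mathbb P_n)=0$. Put $\hat U=L_1(\hat\beta,\mathbb P_n)$ and $\hat D=D(\hat\beta,\mathbb P_n)$. The usual statistic for the covariate $z_j$ is
$$T_j=\sqrt n\,\hat U_j/\hat D_{jj}^{1/2}.$$
For $\phi=1-e^{-\Lambda}$ it is, up to sign, the statistic of [1], with the squared weight in $I_2$ as in the proof given there. Statistics that are not defined are set to zero.

Put
$$\omega=\exp(\log^{3/4}n),\qquad \bar m=\max(m,\sqrt n).$$
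If $\beta^TZ\le K$ almost surely, then $\omega=\log n$ may be used instead.

**Assumptions A.** The $O_i$ are i.i.d. with a law $P$ that may depend on $n$. For a fixed constant $K$:

a) $\mathsf E\exp\{(u^TZ)^2/K^2\}\le2$ for every unit vector $u$;

b) $X\le\tau$ and $P(X=\tau)\ge1/K$;

c) $L_0(\beta,P)=0$ for some $\beta$ with $\|\beta\|\le K$;

d) the eigenvalues of $I_0(\beta,P)$ and $D(\beta,P)$ are at least $1/K$;

e) $m\le n\omega^{-c_0}$, where $c_0$ is a sufficiently large absolute constant.

These assumptions do not include $H_0$. Under $H_0$ the root in c) is the true coefficient vector. Assumption a) allows dependent, discrete and unbounded covariates. Example 2 gives simple conditions for d). We do not optimize $c_0$. From now on, $I_r$ and $D$ without arguments are evaluated at $(\beta,P)$.

The letters $c,C$ denote positive constants depending only on $K$, and $n$ is large. Matrix norms are operator norms. Put $p=\lceil3\log n/\log\omega\rceil$. An event is *negligible* if its probability is $O(n^{-Ap})$ for every $A$, uniformly over the laws and indices concerned. We write $\xi\prec a$, or $\xi=O_\prec(a)$, if $\{\|\xi\|>\omega^{c'}a\}$ is negligible for some absolute constant $c'$. These exponents never depend on $c_0$.

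Events of probability $Ce^{-c\omega^2}$ are negligible. So is $\{e^{\beta^TZ}>\omega\}$, and so is a union of polynomially many negligible events. We may therefore assume that
$$\|Z_i\|\le\omega\sqrt m,\qquad e^{\beta^TZ_i}\le\omega,\qquad i\le n.$$

We need an expansion that also applies to subsamples. Let $\bar m\le N\le n$, let $\mathcal I\subset\{1,\dots,N\}$ be non-random, and let $\mathsf d_o$ be the unit mass at $o$. Set
$$\varepsilon=\sqrt{\bar m/N},\qquad \nu=\frac1N\sum_{i\in\mathcal I}(\mathsf d_{O_i}-P),\qquad P_s=P+s\nu,\quad s\in\mathbb C,$$
$$\mathcal C=\{\Delta\in\mathbb C^m:\ \|\Delta\|\le1/\omega,\ |Z_i^T\Delta|\le1\text{ for }i\in\mathcal I\}.$$
A superscript $-i$ means that $i$ is removed from $\mathcal I$, while $N$ is unchanged.

Complex functions of bounded variation on $[0,\tau]$ form a Banach algebra under $|f|_\varepsilon=\sup|f|+\varepsilon\operatorname{var}f$. Give an integrator $H$ the norm of the operator $f\mapsto\int_{[0,\cdot]}f\,dH$ on this algebra. This norm is at most twice the total variation of $dH$. For complex unit vectors $u,v$, consider the list
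$$\mathbf x(b,\mu)=\big(S^{(0)},\,u^TS^{(1)},\,v^TS^{(1)},\,u^TS^{(2)}v;\ H^{(0)},\,u^TH^{(1)}\big).$$
It is linear in $\mu$. Its norm $|\mathbf x|$ is the maximum of the norms of its four functions and two integrators.

By a)–c), $|\mathbf x(\beta,P)|\le C$ and $S^{(0)}\ge c$ at $(\beta,P)$. Moreover,
$$|\mathbf x(b,P)-\mathbf x(\beta,P)|\le C\|b-\beta\|\quad\text{for }\|b-\beta\|\le1.$$
The quantities $\Lambda$, $\phi$, $u^TL_r$ and $u^TI_rv$ are obtained from the list by a fixed number of products, integrations, exponentials and inversions of $S^{(0)}$. This gives the following fact.

**(F)** *On a ball of radius $c$ around $\mathbf x(\beta,P)$, these quantities are holomorphic functions of $\mathbf x$. They and their first two derivatives are bounded by $C$.*

**Lemma 1.** *Under Assumptions A there is an absolute constant $c_1$ such that, outside a negligible event,*
$$\sup_{u,v}\ \sup_{\Delta\in\mathcal C}|\mathbf x(\beta+\Delta,\nu)|\le\omega^{c_1}\varepsilon.$$

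*Proof.* Let $\pi(z)$ be $1$, $u^Tz$ or $(u^Tz)(v^Tz)$. Let $[y]$ be the point of the closed unit disc nearest to $y\in\mathbb C$. Let $w$ range over the functions
$$\pi(z)\delta,\qquad \pi(z)\min(e^{\beta^Tz},\omega)\,e^{[z^T\Delta]},\quad\|\Delta\|\le1/\omega,$$
and their moduli. For $\Delta\in\mathcal C$ the two truncations do not change the sample values. By the Cauchy–Schwarz inequality they change $w$ by at most $1/n$ in $L^1(P)$.

Using quantiles, divide $[0,\tau]$ into at most $C\varepsilon^{-2}\le C\bar m$ cells, each of which is a point or an interval of $X$-probability at most $\varepsilon^2$. First let $f$ be constant on cells, with $|f|\le2$. Each variable $f(X)w$ has sub-exponential norm at most $C\omega$. The parameters $(f,u,v,\Delta)$ have an $n^{-3}$-net with at most $\exp(C\bar m\log n)$ points. Apply Bernstein's inequality with probability level $\exp(-\bar m\omega^2)$ at each point. Since $fw$ is Lipschitz in the parameters with constant $C\omega(1+\|z\|)^3$, we obtain
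$$\sup\Big|\int fw\,d\nu\Big|\prec\varepsilon. \tag{2}$$

Now let $|f|_\varepsilon\le1$. Replace $f$ on each cell by one of its values there. The error is bounded by the cellwise oscillation $g$, where $0\le g\le2$ and $\mathsf Eg(X)\le\varepsilon$. The integral changes by at most
$$\Big|\int g|w|\,d\nu\Big|+2\int g|w|\,dP.$$
The first term is $\prec\varepsilon$ by (2), and the second is $\prec\varepsilon$ by truncating $|w|$ at $\omega^4$. Hence (2) holds for all such $f$.

This bounds the supremum parts of all the norms. The variation parts are at most $\varepsilon\int|w|\,d|\nu|\prec\varepsilon$, by (2) with $f=1$. ∎

For small $s$, let $b(s)$ be the root of $L_0(b,P_s)=0$ with $b(0)=\beta$. Put
$$U(s)=L_1(b(s),P_s),\qquad D(s)=D(b(s),P_s),\qquad \Psi(s)=(b(s),U(s)),$$
$$R=\omega^{-c_1-4}/\varepsilon,\qquad N_0=\lceil\bar m\omega^{2c_1+10}\rceil.$$
From now on $N_0\le N\le n$, so that $R\ge\omega$.

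**Lemma 2.** *Under Assumptions A, outside a negligible event, $\Psi(s)$ and $D(s)$ extend holomorphically to $|s|<3R$ and are bounded there by $C$. For $i\in\mathcal I$ and any unit vector $u$ determined by the observations other than $O_i$,*
$$\sup_{|s|\le R}|u^T\{\Psi(s)-\Psi^{-i}(s)\}|\prec R/N. \tag{3}$$

*Proof. Step 1: a projected equation.* For $\Delta\in\mathcal C$ and $|s|\le3R$, Lemma 1 gives
$$|\mathbf x(\beta+\Delta,P_s)-\mathbf x(\beta,P)|\le C/\omega.$$
By (F), the map
$$\Theta_s(\Delta)=\Delta+I_0^{-1}L_0(\beta+\Delta,P_s)$$
is $1/2$-Lipschitz on the convex set $\mathcal C$. Let $\Pi$ be the Euclidean projection onto $\mathcal C$. Then $\Pi\Theta_s$ has a unique fixed point $\Delta_s$, and $\Delta_0=0$. By (F),
$$\|\Delta_s-\Delta_{s'}\|\le C\omega^{-4}|s-s'|/R,\qquad\|\Delta_s\|\le C\omega^{-4}. \tag{4}$$
The same holds with $i$ removed.

*Step 2: the effect of one observation.* Put $\zeta=s/N$. For $b\in\beta+\mathcal C$ and $r=0,1$,
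$$L_r(b,P_s)=L_r(b,P_s^{-i})+\zeta\alpha_rZ_i+O(\omega|\zeta|),\qquad|\alpha_r|\le C\omega, \tag{5}$$
where $\alpha_r$ is a scalar and the remainder is measured in Euclidean norm.

To see this, first update $S^{(0)}$ and $H^{(0)}$. They change by $O(\omega|\zeta|)$, and by (F) so does $L_r$. With these two entries fixed, $L_r$ is linear in $(S^{(1)},H^{(1)})$. The term $-\zeta P$ contributes $O(|\zeta|)$. The term $\zeta\mathsf d_{O_i}$ contributes $\zeta\alpha_rZ_i$, where
$$\alpha_r=\delta_i\phi^r(X_i)-e^{b^TZ_i}\int_{[0,X_i]}\phi^r\,d\Lambda.$$

We also use the following consequence of a). Suppose that $v(s)$ does not depend on $O_i$ and that, on a disc of radius at most $3R$, it is bounded by $a$ and has Lipschitz constant $a/R$. A union bound over a net of mesh $R/n$ shows that, outside a negligible event,
$$\sup_s|Z_i^Tv(s)|\le C\omega a. \tag{6}$$

*Step 3: the constraints are inactive.* By (4) and (6), $|Z_i^T\Delta_s^{-i}|\le C\omega^{-3}$. Thus $\Delta_s^{-i}$, which is a projection onto $\mathcal C^{-i}$, belongs to the smaller set $\mathcal C$. Therefore $\Delta_s^{-i}=\Pi\Theta_s^{-i}(\Delta_s^{-i})$. The contraction property and (5) give
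$$\|\Delta_s-\Delta_s^{-i}\|\le C\omega^2\sqrt m\,R/N.$$
Consequently
$$|Z_i^T\Delta_s|\le C\omega^{-3}+C\omega^3R\varepsilon^2\le C/\omega.$$
This holds for all $i\in\mathcal I$, so $\Delta_s\in\frac12\mathcal C$. The projection is therefore inactive, and $L_0(\beta+\Delta_s,P_s)=0$. The Jacobian is invertible, so $b(s)=\beta+\Delta_s$ is holomorphic. Boundedness follows from (F). These conclusions also apply to the index set $\mathcal I\setminus\{i\}$.

*Step 4: proof of (3).* Let $|s|\le R$. Evaluate $A=-\partial_bL_0$ and $A'=\partial_bL_1$ at $(b^{-i}(s),P_s^{-i})$. The matrices $A^{-1}$ and $A'$ do not depend on $O_i$. They are holomorphic and bounded on $|s|<3R$. For $A'$ this follows from (F), because the derivatives of $S^{(0)}$ and $u^TS^{(1)}$ in a direction $v$ are themselves entries of the list. The same argument shows that $L_1(\cdot,P_s^{-i})$ is $C$-Lipschitz on $\beta+\mathcal C^{-i}$.

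Take $\alpha_r$ from (5) at $b=b(s)$ and set $d=\zeta\alpha_0A^{-1}Z_i$. By (6),
$$\|d\|_*:=\|d\|+\max_{l\in\mathcal I\setminus\{i\}}|Z_l^Td|\prec|\zeta|\sqrt m\le n^{-1/4}.$$
The function $y\mapsto L_r(b^{-i}(s)+yd,P_s^{-i})$ is holomorphic and bounded for $|y|\le1/(2\omega\|d\|_*)$. By Cauchy's estimates, the error of its linear approximation at $y=1$ is $\prec|\zeta|^2m\le|\zeta|$.

Hence both $L_0(b^{-i}(s)+d,P_s^{-i})$ and, by (5), $L_0(b(s),P_s^{-i})$ equal $-\zeta\alpha_0Z_i+O_\prec(|\zeta|)$. The contraction property on $\mathcal C^{-i}$ yields
$$b(s)-b^{-i}(s)=\zeta\alpha_0A^{-1}Z_i+O_\prec(|\zeta|).$$
Using (5) and the linear approximation for $r=1$, we then get
$$U(s)-U^{-i}(s)=\zeta\alpha_1Z_i+\zeta\alpha_0A'A^{-1}Z_i+O_\prec(|\zeta|).$$
A last application of (6) proves (3). ∎

Denote the coefficient of $s^r$ by a subscript $[r]$. Call a random variable *tame* if its $L^4$ norm is at most $n^{Cp}$. If $W$ is tame and $W\prec a$ for a non-random $a\ge n^{-5}$, then $(\mathsf EW^2)^{1/2}\prec a$. If $W$ and $W^{-i}$ are tame, and $W^{-i}$ does not depend on $O_i$, then
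$$W-W^{-i}\prec a\ \text{ for all }i\le N\quad\Longrightarrow\quad W-\mathsf EW\prec\sqrt N\,a. \tag{7}$$
Indeed, the $i$th increment of the Doob martingale is $(\mathsf E_i-\mathsf E_{i-1})(W-W^{-i})$, where $\mathsf E_i$ conditions on $O_1,\dots,O_i$. Truncate $W-W^{-i}$ at $\omega^{c'}a$ and apply Azuma's inequality. The discarded parts have total $L^1$ norm $O(n^{-Ap})$ for every $A$, so Markov's inequality disposes of them.

**Lemma 3.** *Let Assumptions A hold and let $\mathcal I=\{1,\dots,N\}$.*

1) *Outside a negligible event, $\Psi(1)$ and $D(1)$ are the statistics $(\hat\beta,\hat U)$ and $\hat D$ of this sample, and $\|\Psi_{[r]}\|+\|D_{[r]}\|\le CR^{-r}$ for all $r$.*

2) *For $r\ge1$, $\Psi_{[r]}$ and $D_{[r]}$ are V-statistics of order $r$. Their kernels are centred in each argument and do not depend on $N$. For $r\le p$ their entries, and products of a bounded number of these, are tame.*

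3) *Let $\dot\Psi$ and $\dot D$ be the first-order kernels. For fixed unit vectors, $u^T\dot\Psi(O)$ and $u^T\dot D(O)v$ are $\prec1$ and have bounded moments of each order.*

4) *Let $W=\Psi_{[2]}$ or $W=\sum_{r=2}^p\Psi_{[r]}$. For $u$ as in Lemma 2, $u^T(W-W^{-i})\prec\varepsilon/N$. For a fixed unit vector, $u^T(W-\mathsf EW)\prec\varepsilon/\sqrt N$.*

*Proof.* 1) The measure $P_1$ is the empirical law. The root $b(1)$ is real, because it is unique in the conjugation-invariant set $\beta+\mathcal C$. The log partial likelihood is concave and has a nonsingular Hessian at this root, so $b(1)$ is its unique maximizer. The bounds are Cauchy's estimates.

2) Comparing coefficients in $L_0(b(s),P_s)=0$ expresses $I_0b_{[r]}$ through lower coefficients and integrals with respect to $P$ and $\nu$. By induction, every coefficient of order $r$ of the quantities involved has the form $\int f\,d\nu^{\otimes r}$. The function $f$ depends only on $P$, and is bounded by a polynomial in the $\|z_l\|$ and $e^{\beta^Tz_l}$. Centring $f$ in each argument gives the kernel.

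For tameness, put $M=2+\max_i(\|Z_i\|+e^{\beta^TZ_i})$. For arbitrary data and any index set, $|\mathbf x(b,\nu)|\le CM^3$ when $\|b-\beta\|\le1/M$. So, for $|s|\le1/(CM^4)$, the map $\Theta_s$ contracts a ball of radius $c/M$ into its interior. Thus the coefficients of order $r$ are always bounded by $(CM^4)^r$. By a), $\mathsf EM^y\le n(Cym)^ye^{Cy^2}$, which is at most $n^{Cp}$ when $y=O(p)$.

3) By (F) and the chain rule, each variable is a sum of a bounded number of bounded linear functionals of lists $\mathbf x(\beta,\mathsf d_O-P)$, formed with fixed unit vectors. The norm of such a list is at most $C(1+|u^TZ|)(1+|v^TZ|)(1+e^{\beta^TZ})$.

4) Cauchy's estimates applied to (3) give $u^T(W-W^{-i})\prec1/(RN)\prec\varepsilon/N$. Then use (7). ∎

Now suppose that $H_0$ holds. Let $e(t)$, $v(t)$, $\phi(t)$ and $\Lambda(t)$ denote the values of $E$, $V$, $\phi$ and $\Lambda$ at $(\beta,P)$. Put
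$$Q(dt,dz)=P(X\in dt,\,Z\in dz,\,\delta=1),\qquad M_i(t)=\delta_i\mathbf 1_{\{X_i\le t\}}-e^{\beta^TZ_i}\Lambda(t\wedge X_i),$$
$$g(t)=\phi(t)\,\mathrm{Id}-I_1I_0^{-1},\qquad h(t,z)=g(t)\{z-e(t)\},\qquad\psi_i=\int h(t,Z_i)\,dM_i(t).$$
The $M_i$ are martingales, and $\psi_i$ has mean zero and covariance $D$. Define the leverage and the bias vector by
$$\ell(t,t',z)=\{z-e(t)\}^TI_0^{-1}\{z-e(t')\},$$
$$B=\int h(t,z)\Big\{e^{\beta^Tz}\int_0^t\ell(t,t',z)\,d\Lambda(t')-\frac12\ell(t,t,z)\Big\}\,Q(dt,dz). \tag{8}$$
This is a bias of the type considered by Cox and Snell [5]. Hölder's inequality gives $\|B\|\le Cm$.

**Theorem 1.** *Under $H_0$ and Assumptions A,*
$$T_j=\frac{\sum_{i=1}^n\psi_{ij}+B_j}{\sqrt{nD_{jj}}}+O_\prec(\bar m^{3/2}/n). \tag{9}$$
*If $m=O(\sqrt n)$, then $T_j-B_j/\sqrt{nD_{jj}}\xrightarrow{d}\mathcal N(0,1)$. In particular, $T_j\xrightarrow{d}\mathcal N(0,1)$ if $m=o(\sqrt n)$. If $m/\sqrt n\to\infty$ and $\liminf|B_j|/m>0$, then $|T_j|\xrightarrow{P}\infty$.*

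*Proof.* We first show that
$$U(0)=0,\qquad U_{[1]}=\frac1N\sum_i\psi_i,\qquad\|N\,\mathsf EU_{[2]}-B\|\le C. \tag{10}$$
Let $\Gamma(b,s)=\int g\,(dH^{(1)}-E\,dH^{(0)})$, evaluated at $(b,P_s)$ with $g$ fixed. Let $\phi_s$ and $d\mathcal L_s=dH^{(1)}-E\,dH^{(0)}$ be evaluated at $(b(s),P_s)$. Since $L_0(b(s),P_s)=0$,
$$U(s)=\Gamma(b(s),s)+\int(\phi_s-\phi)\,d\mathcal L_s.$$
Under $H_0$ we have $\mathcal L_0=0$. Also $\partial_b\Gamma(\beta,0)=-\int gv\,dH^{(0)}=0$. Differentiation gives the first two claims in (10), and
$$b_{[1]}=\frac1N\sum_iI_0^{-1}\int(Z_i-e)\,dM_i,\qquad\mathsf Eb_{[1]}b_{[1]}^T=I_0^{-1}/N,$$
$$U_{[2]}=\tfrac12\partial_b^2\Gamma[b_{[1]},b_{[1]}]+(\partial_s\partial_b\Gamma)\,b_{[1]}+\tfrac12\partial_s^2\Gamma+\int\phi_{[1]}\,d\mathcal L_{[1]}. \tag{11}$$

The first term of (11) is $-\frac12\int h\,\{(z-e)^Tb_{[1]}\}^2dQ$. Its mean gives the second part of (8).

For the second term,
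$$\partial_s\partial_b\Gamma=-\frac1N\sum_i\Big\{\int gv\,dM_i+\int_0^{X_i}h(t,Z_i)\{Z_i-e(t)\}^Te^{\beta^TZ_i}\,d\Lambda(t)\Big\}.$$
The martingale integral contributes a multiple of $\int gvI_0^{-1}(z-e)\,dQ=0$ to the mean. For the other integral, use
$$\mathsf E\Big[\int(Z_i-e)\,dM_i\ \Big|\ Z_i,\ X_i\ge t\Big]=-e^{\beta^TZ_i}\int_0^t(Z_i-e)\,d\Lambda.$$
This gives the first part of (8).

The last two terms of (11) are quadratic in $\nu$. So $N$ times their mean equals their mean with $\nu$ replaced by $\mathsf d_{O_1}-P$. Make this replacement and project on a fixed unit vector $u$. The third term has bounded mean by (F). In the fourth,
$$d\mathcal L_{[1]}=(Z_1-e)\,dM_1-v\,b_{[1]}\,dH^{(0)},\qquad \sup|\phi_{[1]}|\le C\int|dM_1|+\int|e^Tb_{[1]}|\,d\Lambda.$$
Thus $\sup|\phi_{[1]}|$ and the variation of $u^T\mathcal L_{[1]}$ are bounded in $L^2$. This proves (10).

Take $N=n$. Lemma 3 gives
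$$\hat U=U_{[1]}+U_{[2]}+O_\prec(\varepsilon^3),\qquad (U_{[2]}-\mathsf EU_{[2]})_j\prec\varepsilon/\sqrt n,\qquad\hat D-D\prec\varepsilon.$$
Since $\sqrt n\,\varepsilon^2\ge1$, formula (9) follows. Its remainder tends to zero if $m=O(\sqrt n)$. By e), it is $o_P(m/\sqrt n)$ if $m\ge\sqrt n$. Lyapunov's theorem completes the proof. ∎

## 4 Corrected test statistic

Fix an order $J$ with $1\le J\le\lceil\log n\rceil$. For $l=1,\dots,4J^2$, take $l$ disjoint subsamples of size $N_l=\lfloor n/l\rfloor$, chosen without looking at the data. Let $\bar\Psi_l$ be the average of the statistics $(\hat\beta,\hat U)$ over these subsamples. Choose numbers $a_l$ with
$$\sum_la_l=1,\qquad\sum_la_lN_l^{-r}=0\quad(r=1,\dots,J),\qquad\sum_l|a_l|\le3. \tag{12}$$
Set
$$\Psi^*=(\beta^*,U^*)=\sum_la_l\bar\Psi_l,\qquad T_j^*=\sqrt n\,U_j^*/\hat D_{jj}^{1/2}.$$
For $J=1$ and even $n$, one may take twice the full-sample statistic minus the average of the two half-sample statistics.

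Weights (12) exist for large $n$. We use A. A. Markov's inequality: a polynomial $f$ of degree $J$ on an interval of length $a$ satisfies $\sup|f'|\le2J^2\sup|f|/a$. Since $n/N_l\in[l,l+1]$ and $N_1=n$, every point of $[0,4J^2+1]$ is within distance one of some $n/N_l$. Hence $|f(0)|\le2\max_l|f(n/N_l)|$. The Hahn–Banach theorem gives weights with $\sum|a_l|\le2$. They can be found by linear programming.

Call $J$ *admissible* if $J=\lceil\log n\rceil$, or if $J$ is fixed and $m\le n^\vartheta$ for some $\vartheta<1-1/(2J+2)$. Thus $J=1$ suffices for exponents below $3/4$.

**Theorem 2.** *Under Assumptions A, whether or not $H_0$ holds,*
$$\Psi^*=\Psi(0)+\frac1n\sum_{i=1}^n\dot\Psi(O_i)+\rho+\rho'. \tag{13}$$
*Here $\mathsf E\rho=0$, and for each fixed unit vector $u$, both $u^T\rho$ and its $L^2$ norm are $\prec\sqrt{\bar m}/n$. For an absolute constant $c_2$, outside a negligible event,*
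$$\|\rho'\|\le(\omega^{c_2}\bar m/n)^{J+1}+n^{-2}.$$
*If $H_0$ holds and $J$ is admissible, then $T_j^*\xrightarrow{d}\mathcal N(0,1)$, and for $0<\alpha<1$,*
$$\limsup_n\mathsf P\Big\{\max_{j\le m}|T_j^*|>\sqrt{2\log(2m/\alpha)}\Big\}\le\alpha. \tag{14}$$

*Proof.* For a sample of size $N\in[N_0,n]$, put $W=\sum_{r=2}^p\Psi_{[r]}$. Since $R^{-p}\le n^{-3}$, Lemma 3 gives, outside a negligible event,
$$(\hat\beta,\hat U)=\Psi(0)+\Psi_{[1]}+(W-\mathsf EW)+\mathsf EW+O(n^{-3}). \tag{15}$$

In the V-statistic $\Psi_{[r]}$, a term in which some index occurs only once has mean zero. So $\mathsf E\Psi_{[r]}$ is a combination of the powers $N^{-l}$, $r/2\le l\le r-1$, with coefficients free of $N$. Therefore $\mathsf EW=q(N_0/N)$, where $q$ is a vector polynomial of degree less than $p$ and $q(0)=0$.

By Lemma 3, parts 1) and 2), $\|q(N_0/N)\|\le1$ for all integers $N\in[N_0,n]$. Every point of $[0,1]$ is within distance $N_0/n+1/N_0\le1/(4p^2)$ of one of these nodes. Markov's polynomial inequality, applied to each $u^Tq$, gives $\sup_{[0,1]}\|q\|\le2$. Repeated application gives $\sup_{[0,1]}\|q^{(r)}\|\le2(2p^2)^r$.

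The weights (12) annihilate the Taylor polynomial of $q$ of degree $J$ at zero. We have $N_l\ge n/(4J^2+1)\ge N_0$ and $p,J\le C\omega$. Hence
$$\Big\|\sum_la_lq(N_0/N_l)\Big\|\le6\max_l(2p^2N_0/N_l)^{J+1}\le(\omega^{c_2}\bar m/n)^{J+1}.$$

Now combine (15) over the subsamples. The last two terms form $\rho'$. The centred terms $W-\mathsf EW$ are controlled by Lemma 3, part 4). For each $l$, the averaged linear terms omit fewer than $l$ observations. They differ from the full average by a centred vector whose fixed projections are $\prec1/n$. These two contributions form $\rho$, and (13) is proved.

Under $H_0$, with admissible $J$ and large $c_0$, it follows that
$$\max_j\Big|T_j^*-(nD_{jj})^{-1/2}\sum_i\psi_{ij}\Big|\le1/\omega$$
outside a negligible event. Lyapunov's theorem gives the normal limit. For (14), truncate $\psi_{ij}$ at a power of $\omega$. Bernstein's inequality then bounds each of the $m$ probabilities by $(1+o(1))\alpha/m$, uniformly in $j$. ∎

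**The test:** proportionality for $z_j$ is rejected at asymptotic level $\alpha$ if $|T_j^*|>z_{\alpha/2}$, where $z_{\alpha/2}$ is the upper $\alpha/2$ normal quantile. By (14), all $m$ covariates may also be examined simultaneously.

## 5 Power under approaching alternatives

Let $P$ satisfy $H_0$ and Assumptions A. Let $P^\gamma$ have the same covariate and censoring laws, and the hazard (1), in which $\phi$ is the weight evaluated at $(\beta,P)$.

**Theorem 3.** *Suppose that $\gamma_j=a/\sqrt n$ for a fixed $a$, that the other components of $\gamma$ vanish, and that $J$ is admissible. Then, under $P^\gamma$,*
$$T_j^*-a\sqrt{D_{jj}}\xrightarrow{d}\mathcal N(0,1).$$

*Proof.* For later use, let $\gamma$ be any vector with $\|\gamma\|=O(n^{-1/4})$. Given $Z$, the total variation distance between the two laws of $(X,\delta)$ is at most $Ce^{\beta^TZ}(e^{K|\gamma^TZ|}-1)$. Hence
$$|\mathbf x(b,P^\gamma)-\mathbf x(b,P)|\le C\|\gamma\|\quad\text{for }\|b-\beta\|\le1.$$
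By (F) and the contraction principle, $L_0(b,P^\gamma)=0$ has a root $\beta_\gamma=\beta+O(\|\gamma\|)$, and $P^\gamma$ satisfies Assumptions A with constant $2K$. The event $\{e^{\beta_\gamma^TZ}>\omega\}$ remains negligible for either choice of $\omega$. So Theorem 2 applies to $P^\gamma$.

Write the hazard as
$$\lambda(t)e^{\beta_\gamma^Tz}\exp\{(\beta-\beta_\gamma)^Tz+\chi(t,\gamma^Tz)\}$$
and expand the last factor. Its constant term does not contribute to $L_r$. Therefore
$$L_r(\beta_\gamma,P^\gamma)=I_r(\beta-\beta_\gamma)+I_{r+1}\gamma+O(\|\gamma\|^2),\qquad r=0,1.$$
Eliminate $\beta_\gamma$ by the equation for $r=0$. By (F), every fixed projection of the first-order kernel of $U$ changes by $O(\|\gamma\|)$ in $L^2$. If $\Sigma_\gamma$ is the covariance of this kernel under $P^\gamma$, we obtain
$$L_1(\beta_\gamma,P^\gamma)=D\gamma+O(\|\gamma\|^2),\qquad\|\Sigma_\gamma-D\|\to0,\qquad\|\hat D-D\|\xrightarrow{P}0. \tag{16}$$
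The assertion follows from (13), (16) and Lyapunov's theorem. ∎

With $\mu=a\sqrt{D_{jj}}$, the power is $\Phi(\mu-z_{\alpha/2})+\Phi(-\mu-z_{\alpha/2})+o(1)$. This is the power function of the score test for fixed $m$. The next result shows that the range of $m$ in Assumption e) is optimal up to a factor $n^{o(1)}$.

**Theorem 4.** *Let $m/n\to\infty$, $\tau=1$, $\phi(t)=t$, and let $K$ be sufficiently large. Consider any tests whose size, over all laws satisfying $H_0$ and a)–d), is at most $\alpha+o(1)$. For every $a>0$, their power is at most $\alpha+o(1)$ against*
$$\lambda(t|z)=\exp\{(\log2-at/\sqrt n)z_1\}. \tag{17}$$
*In this alternative the covariates are independent, $z_1$ is Bernoulli$(1/2)$, the others are standard normal, and censoring occurs at time $1$.*

*Proof.* We use the second moment method, as in [12]. Put $\sigma^2=a/\sqrt n$ and $z'=(z_2,\dots,z_m)$. For $u$ uniform on $\{\pm(m-1)^{-1/2}\}^{m-1}$, let $P_u$ have the hazard
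$$e^{\sigma^2(t-1/2)}\,2^{z_1}e^{\sigma u^Tz'}.$$
These laws satisfy $H_0$ and a)–d). For d), note that $I_0$ and $D$ are diagonal at $\sigma=0$ and change by $O(\sigma)$.

Let $\bar P$ be obtained by replacing $u^Tz'$ in the hazard with an independent, unobserved standard normal variable $\xi$. Put $l_u=dP_u/d\bar P$. The conditional density of $(X,\delta)$ under $\bar P$ is bounded below. The factor $e^{\sigma\xi}$ changes the conditional density by at most $C\sigma|\xi|e^{|\xi|}$. Hence $\bar{\mathsf E}(l_u-1)^2\le C\sigma^2$.

Given $(X,\delta,z_1)$, the variable $l_u-1$ is a centred function of the normal variable $u^Tz'$. Expansion in Hermite polynomials gives $\bar{\mathsf E}\,l_ul_{u'}\le1+C\sigma^2|u^Tu'|$. The chi-square divergence of the mixture of the laws $P_u^n$ from $\bar P^n$ is therefore at most
$$\mathsf E\exp(Ca\sqrt n\,|u^Tu'|)-1,$$
where $u'$ is an independent copy of $u$. This tends to zero, because $\sqrt{m-1}\,u^Tu'$ is sub-Gaussian and $n/m\to0$.

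Uniformly for bounded $y\ge0$,
$$\frac{\mathsf E\,e^{\sigma\xi}\exp(-ye^{\sigma\xi})}{\mathsf E\exp(-ye^{\sigma\xi})}=1+\sigma^2(\tfrac12-y)+O(\sigma^3).$$
Apply this with $y=(1+z_1)t+O(\sigma^2)$. The hazard under $\bar P$ is then (17) multiplied by $1+O(\sigma^3)$. The squared Hellinger distance between $\bar P$ and the alternative is $O(\sigma^6)=o(1/n)$. So the law of the sample under (17) is within $o(1)$, in total variation, of a mixture of null laws. ∎

## 6 Case of several covariates

Let $G\subset\{1,\dots,m\}$ have $k$ elements, where $k$ may grow. The usual test rejects when
$$T_G=n\,\hat U_G^T\hat D_{GG}^{-1}\hat U_G$$
exceeds the upper $\alpha$ quantile of $\chi^2_k$. We write $\chi_k^2(\cdot)$ for the noncentral law.

**Lemma 4.** *Let $y_1,\dots,y_n\in\mathbb R^k$ be i.i.d. with mean zero, identity covariance, and $\mathsf E(u^Ty_1)^4\le C$ for unit $u$. Let $k=o(n)$ and $\|\mu\|^2=O(\sqrt k)$. Then the Kolmogorov distance between the law of*
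$$\Big\|\mu+n^{-1/2}\sum_iy_i\Big\|^2+o_P(\sqrt k)$$
*and $\chi^2_k(\|\mu\|^2)$ tends to zero.*

*Proof.* Pass to subsequences. For fixed $k$, use the central limit theorem. For $k\to\infty$, the cross term with $\mu$ is $o_P(\sqrt k)$, and $n^{-1}\sum\|y_i\|^2=k+O_P(k/\sqrt n)$.

Hall's theorem [10, Theorem 1] states that, for a symmetric degenerate kernel $f$, the sum $\sum_{i<l}f(y_i,y_l)$ is asymptotically normal with variance $n^2\mathsf Ef^2/2$ if $(\mathsf Ef_2^2+n^{-1}\mathsf Ef^4)/(\mathsf Ef^2)^2\to0$. Here $f_2(y,y')=\mathsf Ef(y_1,y)f(y_1,y')$. For $f(y,y')=y^Ty'$ we have $f_2=f$, $\mathsf Ef^2=k$ and $\mathsf Ef^4\le Ck^2$. So both laws are asymptotically $\mathcal N(k+\|\mu\|^2,2k)$. ∎

**Theorem 5.** *Under $H_0$ and Assumptions A,*
$$T_G=\frac1n\Big\|D_{GG}^{-1/2}\Big(\sum_i\psi_i+B\Big)_G\Big\|^2+O_\prec\Big(\frac{\bar m^2}n\Big\{\sqrt{\frac k{\bar m}}+\sqrt{\frac{\bar m}n}\Big\}\Big). \tag{18}$$

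1) *If $m^4=o(n^2k)$ and $m\le n^{2/3}\omega^{-c_0}$, then the rejection probability tends to $\alpha$.*

2) *Suppose that $k\le m\omega^{-3c_0}$ and $\liminf\|B_G\|/m>0$. Then the rejection probability tends to $\alpha$ if and only if $m^4=o(n^2k)$. It tends to one if $m^4/(n^2k)\to\infty$.*

*Proof.* Restrict all vectors and matrices to $G$. Put $A=D_{GG}^{-1}$, $w=U_{[2]}-\mathsf EU_{[2]}$ and $y=\sqrt{k/N}\le\varepsilon$. By Lemma 3 and (7),
$$U_{[1]}\prec y,\qquad w\prec\varepsilon y,\qquad U_{[2]}\prec\varepsilon^2,\qquad D_{[1]}\prec\varepsilon.$$
At $N=n$ we have $\hat D^{-1}=A-AD_{[1]}A+O_\prec(\varepsilon^2)$. Multiplying out and using (10) gives
$$T_G/n=\|A^{1/2}(U_{[1]}+B/n)\|^2+F+O_\prec(y\varepsilon^3+\varepsilon^5), \tag{19}$$
where
$$F=2U_{[1]}^TAw-U_{[1]}^TAD_{[1]}AU_{[1]}.$$

The direct bound $F\prec\varepsilon k/N$ is too weak at $N=n$, so we treat the mean and the fluctuation separately. Since the kernels are centred, only terms with three equal indices contribute to $\mathsf EF$. So $N^2\mathsf EF$ does not depend on $N$. The direct bound at $N=N_0$ shows that this constant is $\prec k\bar m$. Thus $n\,\mathsf EF\prec k\varepsilon^2$ at $N=n$.

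Let $\partial$ denote the change caused by adding $O_i$ to the other observations. For unit vectors determined by those other observations, Lemma 3 gives
$$u^T\partial U_{[1]}\prec1/n,\qquad u^T\partial w\prec\varepsilon/n,\qquad u^T(\partial D_{[1]})v\prec1/n.$$
Summing squares over the coordinates in $G$, we also get
$$\partial U_{[1]}\prec\sqrt k/n,\qquad\partial w\prec\varepsilon\sqrt k/n,\qquad(\partial D_{[1]})v\prec\sqrt k/n,\qquad\partial D_{[1]}\prec k/n.$$
Expand $F-F^{-i}$, keeping the centring of $w$ fixed. Terms with one increment are $\prec\varepsilon y/n$ by the first set of bounds. Terms with two or three increments are $\prec\varepsilon y/n$ by the second set. By (7), $n(F-\mathsf EF)\prec\varepsilon\sqrt k$.

Both $k\varepsilon^2$ and $\varepsilon\sqrt k$ are at most $ny\varepsilon^3$. So (19) implies (18).

Put $\eta=B_G^TAB_G/n$, so that $\eta\le Cm^2/n$. In case 1), both $\eta$ and the remainder in (18) are of smaller order than $\sqrt k$, and Lemma 4 applies.

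In case 2), $\eta\asymp m^2/n$. If $m^4=o(n^2k)$, the restriction on $k$ gives $m\le n^{2/3}\omega^{-c_0}$, so 1) applies. Otherwise pass to a subsequence on which $\eta/\sqrt k$ has a limit in $(0,\infty]$. There $\bar m\asymp m$, and the remainder is $o_P(\eta)$. If the limit is finite, Lemma 4 shows that the rejection probability exceeds $\alpha$ by a fixed amount. If it is infinite, then
$$T_G=k+\eta+o_P(\eta)+O_P(\sqrt k+\sqrt\eta),$$
and the rejection probability tends to one. ∎

For a large group, the correction must also remove the diagonal of the quadratic form. Put $\kappa=\lceil\log n\rceil$ and take $\kappa+1$ disjoint subsamples of size $n'=\lfloor n/(\kappa+1)\rfloor$. Compute the matrix $\tilde D$ from the first one, in the same way as $\hat D$. From the others compute the corrected vectors $U^{*1},\dots,U^{*\kappa}$, with $J=\lceil\log n'\rceil$. Set
$$T_G^*=k+\frac{n'}\kappa\sum_{l\ne l'}(U_G^{*l})^T\tilde D_{GG}^{-1}\,U_G^{*l'}.$$

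**Theorem 6.** *Let $P$ satisfy $H_0$ and Assumptions A, and let $1\le k\le m$. Let $\gamma$ be supported on $G$, with $n\|\gamma\|^2=O(\sqrt k)$. Under $P^\gamma$, the Kolmogorov distance between the law of $T_G^*$ and $\chi^2_k(n\gamma^TD\gamma)$ tends to zero. In particular, the test with $\chi_k^2$ critical values has asymptotic level $\alpha$.*

*Proof.* Restrict to $G$ again. For large $c_0$, Theorem 2 applies to samples of size $n'$. Thus, outside a negligible event,
$$\sqrt{n'}\,U^{*l}=\mu+\xi_l+\rho_l+O(1/n').$$
Here $\xi_l$ is the normalized sum of the first-order kernels, with covariance $\Sigma=(\Sigma_\gamma)_{GG}$. The pairs $(\xi_l,\rho_l)$ are centred, i.i.d. and independent of $\tilde D$, and $\|\operatorname{Cov}\rho_l\|\to0$. By (16),
$$\kappa\,\mu^T\Sigma^{-1}\mu=n\gamma^TD\gamma+o(\sqrt k)=O(\sqrt k).$$
The terms $O(1/n')$ contribute $o_P(\sqrt k)$ to $T_G^*$.

Let $(\eta_l,\eta_l')$ be any centred i.i.d. pairs whose covariance matrices have norms at most $\sigma^2$ and $\sigma'^2$. For a fixed matrix $A$, independence gives
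$$\mathsf E\Big(\frac1\kappa\sum_{l\ne l'}\eta_l^TA\eta'_{l'}\Big)^2\le2k\|A\|^2\sigma^2\sigma'^2,\qquad\mathsf E\Big(\sum_l\mu^TA\eta_l\Big)^2\le\kappa\|\mu\|^2\|A\|^2\sigma^2.$$
Apply these bounds conditionally on $\tilde D$. They show that dropping the $\rho_l$, and then replacing $\tilde D$ by $\Sigma$, changes $T_G^*$ by $o_P(\sqrt k)$. Hence
$$T_G^*=\Big\|\Sigma^{-1/2}\kappa^{-1/2}\sum_l(\mu+\xi_l)\Big\|^2+k-\frac1\kappa\sum_l\|\Sigma^{-1/2}(\mu+\xi_l)\|^2+o_P(\sqrt k).$$
The last average has mean $k+O(\sqrt k/\kappa)$ and variance $O\{(k+k^2/n')/\kappa\}=o(k)$. Lemma 4 completes the proof. ∎

## 7 Examples

**Example 1 (two samples and noise covariates).** Let $z_1\in\{0,1\}$. Let $(X,\delta,z_1)$ have a fixed law satisfying $H_0$, with $\beta_1\ne0$, $P(\delta=1)>0$, and both groups at risk at $\tau$ with positive probability. Add $m-1$ random signs, independent of each other and of everything else. Let the weight be $1-e^{-\Lambda}$ or a fixed strictly increasing function.

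The matrices $I_0$ and $D$ are diagonal, and a)–d) hold. The leverage equals $(m-1)/P(\delta=1)+O(1)$. Put
$$d\varrho=v_{11}\,dH^{(0)},\qquad\bar\phi=\int\phi\,d\varrho\Big/\!\int d\varrho.$$
Then $h_1=(\phi-\bar\phi)(z_1-e_1)$ and $e^{\beta_1z_1}=1+(e^{\beta_1}-1)z_1$. Formula (8) gives
$$B_1=\frac{(m-1)(e^{\beta_1}-1)}{P(\delta=1)}\int(\phi-\bar\phi)\Lambda\,d\varrho+O(1).$$
The integral is a covariance of two increasing functions, and is positive. Hence $|B_1|\asymp m$, and the thresholds in Theorems 1 and 5 are attained for $z_1$ and for groups containing it.

To first order, the score drifts as it would if the coefficient of $z_1$ were
$$\beta_1+\frac{\text{number of covariates}}{\text{expected number of failures}}\,(e^{\beta_1}-1)\Lambda(t).$$
So overfitting makes the two log-hazards appear to move apart. For $m=\lfloor n^\vartheta\rfloor$ with $1/2<\vartheta<1$, the usual test declares $z_1$ non-proportional with probability tending to one. The corrected test has asymptotic level $\alpha$. Since $D_{11}$ does not depend on $m$, its local power is the same as if the noise covariates had been left out.

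**Example 2 (dependent covariates and dense coefficients).** Let $H_0$, a) and e) hold, with the weight of [1]. Suppose that $\|\beta\|\le K$, that the eigenvalues of $\operatorname{Cov}Z$ are at least $1/K$, and that $1/K\le\Lambda(\tau)\le K$. Suppose also that, given $Z$, the censoring time equals $\tau$ with probability at least $1/K$.

For unit $u$ and real $a$, the fourth moment of $u^TZ-a$ is at most a constant times the square of its second moment. The Cauchy–Schwarz inequality therefore gives
$$\mathsf E(u^TZ-a)^2\mathbf 1_{\{|\beta^TZ|\le C\}}\ge c$$
for large $C$. Thus $S^{(0)}(t)V(t)\ge c\,\mathrm{Id}$ for all $t$. It follows that $I_0\ge c\,\mathrm{Id}$ and
$$u^TDu=\min_w\int(\phi u-w)^TV(\phi u-w)\,dH^{(0)}\ge c\min_a\int(\phi-a)^2d\Lambda,$$
which is bounded below. So Assumptions A hold, possibly with a larger $K$.

Theorem 2 also applies to the coefficients. For admissible $J$ and any non-random unit vector $u$,
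$$\frac{\sqrt n\,u^T(\beta^*-\beta)}{\{u^TI_0(\hat\beta,\mathbb P_n)^{-1}u\}^{1/2}}\xrightarrow{d}\mathcal N(0,1).$$
The usual standard errors therefore give asymptotically valid confidence intervals throughout the range e), once the intervals are centred at $\beta^*$.
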